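# The Size of Flow Networks for Dual Packing and Covering Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every totally balanced packing game is a maximum flow game, and every totally balanced covering game is a minimum flow game, on a network that may be exponentially large. We ask whether a small network for one of the two games of a $\{0,1\}$-matrix yields a small network for the other. The answer is negative in both directions, even for totally unimodular matrices with at most three ones in each row and column. In particular, the matching game of a bipartite graph has a network of linear size, but there are bipartite graphs with at most $n$ edges and maximum degree three whose vertex cover game cannot be represented exactly as a minimum flow game on fewer than $2^{n^{1-o(1)}}$ nodes. The general upper bound is $2^n$.

## 1 Introduction

A cooperative game is totally balanced if every coalition can divide its own revenue or cost in a way that none of its subcoalitions rejects. Network flows give a particularly transparent reason for this property. If the players supply the capacities of a network, a coalition may select a minimum cut and pay each member for the capacity it supplies there.

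Owen proved that linear production games are totally balanced [12]. Kalai and Zemel showed that every nonnegative totally balanced game is a maximum flow game [10], and Curiel obtained a corresponding result for linear programming games [3]. Deng, Ibaraki and Nagamochi associated a packing game and a covering game with each $\{0,1\}$-matrix [4], and studied the duality between them [5]. They proved that total balancedness passes from the covering game to the packing game, but not conversely. For the matching and vertex cover games of a graph this asymmetry disappears: each is totally balanced exactly when the graph is bipartite. They also pointed out that the general reductions to flow games take exponential space.

In another line of work, the expressive power of particular optimization models has been compared. Jerrum and Snir proved an exponential lower bound for computing the assignment problem by additions and minima [9]. Fiorini and Pashkovich showed that a network whose *path* polytope projects onto the perfect matching polytope of $K_{n,n}$ has size $\Omega(2^n/\sqrt n)$ [6]. These are the closest lower bounds known to us. Both arguments split a solution at one gate or node, and neither covers the *cuts* of an arbitrary network. Živný, Cohen and Jeavons [15] and Iwamasa [8] used operations on cuts to show that certain functions have no cut representation of a different kind. For our games a representation always exists, and the issue is its size.

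The question of this paper is whether the duality of [5] preserves small networks. For a cost game we use minimum flows, in which the players impose lower bounds on the arcs, because it is these networks whose cuts give stable cost allocations. Throughout, the representation must be exact, and the bound on an arc is a sum of nonnegative real contributions from the members of the coalition.

We show that the answer is negative already for the matching and vertex cover games of a bipartite graph with at most $n$ edges. The first needs $O(n)$ nodes, while the second may need $2^{n^{1-o(1)}}$. A second family of totally unimodular matrices has the same gap in the opposite direction. Thus the construction of Kalai and Zemel is nearly optimal even for games whose linear programs are themselves network problems. The proof also shows that an order polytope projecting onto the $n\times n$ Birkhoff polytope has dimension at least $2^{n^{1-o(1)}}$.

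Section 2 defines the games. Section 3 derives a lower bound criterion from the majority of three cuts, and Section 4 constructs graphs that satisfy it. Section 5 applies the result to the games.

## 2 Packing, Covering and Flow Games

We write $[q]=\{1,\dots,q\}$ and $x(S)=\sum_{j\in S}x_j$, and we identify sets with their characteristic vectors.

Let $A$ be a $\{0,1\}$-matrix with no zero row. We regard each row as a set of columns. Following [4, 5], we consider two games.

1. In the *packing game* $Game(A,\max)$ the players are the columns. The revenue $v(S)$ is the maximum number of pairwise disjoint rows contained in $S$.
2. In the *covering game* $Game(A,\min)$ the players are the rows. The cost $v(S)$ is the minimum number of columns that meet all rows in $S$.

For player set $P$, the *core* consists of the vectors $x\ge0$ with $x(P)=v(P)$ such that every coalition satisfies $x(S)\ge v(S)$ in a packing game, or $x(S)\le v(S)$ in a covering game. A game is *totally balanced* if all its subgames have nonempty cores. The core is nonempty exactly when the linear relaxation has an integer optimal solution [4]. Hence both games are totally balanced when $A$ is totally unimodular.

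A *network* for $P$ is a digraph with a source $s$, a sink $t$, and a vector $c_a\in\mathbb R_+^P$ on each arc $a$. Equivalently, each arc has one owner and parallel arcs are allowed. An arc *belongs to* player $j$ if its vector is the $j$-th unit vector. A *cut* is a node set $X$ with $s\in X$ and $t\notin X$, and it is *closed* if no arc enters it. Put
$$\kappa(X)=\sum_{a\text{ leaves }X}c_a .$$

In the *maximum flow game*, a coalition $S$ earns the maximum value of a flow with capacities $c_a(S)$, namely
$$v(S)=\min\{\kappa(X)(S): X\text{ is a cut}\}. \tag{1}$$
For the *minimum flow game*, the network is acyclic and each arc lies on an $s$–$t$ path. A coalition pays the minimum value of a flow with lower bounds $c_a(S)$, namely
$$v(S)=\max\{\kappa(X)(S): X\text{ is a closed cut}\}. \tag{2}$$
These are the max-flow min-cut theorem and its analogue for lower bounds, and in both cases integer data admit integer optimal flows [7]. Our lower bounds use only (1) and (2).

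For a totally balanced game $\Gamma$, let $\mathrm{net}(\Gamma)$ be the least number of nodes in a representation of $\Gamma$. Here a packing game is represented by (1) and a covering game by (2).

The argument of [10] gives
$$\mathrm{net}(\Gamma)\le 2^{|P|}. \tag{3}$$
Indeed, choose a core vector for each nonempty subgame. Extend it to $P$ by the value $v(P)$ in a packing game and by zero in a covering game, and put the resulting vectors on arcs in series.

In the following cases much smaller networks exist.

**Lemma 1** *Let $\Gamma$ be a totally balanced game with player set $P$. Then $\mathrm{net}(\Gamma)\le|P|+2$ if either*

1. *$\Gamma=Game(A,\max)$ and each row of $A$ has at most two ones, or*
2. *$\Gamma=Game(A,\min)$ and each column of $A$ has at most two ones.*

**Proof:** In case 1, a player $j$ for which $\{j\}$ is a row adds one to every coalition it joins, and all other rows containing $j$ can be ignored. Give such a player an arc from $s$ to $t$. The remaining rows form a graph on the remaining players. Its matching game is totally balanced, so it is bipartite [5, Corollary 1]. Give each player $p$ on the first side the arc $(s,p)$ and the arcs from $p$ to its neighbors. Give each player $p'$ on the second side the arc $(p',t)$. This is the usual network for bipartite matching.

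In case 2, let $H$ be the graph on $P$ whose edges are the columns with two ones. Then $v(S)$ is $|S|$ minus the matching number of $H[S]$. An induced odd cycle $S$ would have cost $(|S|+1)/2$, while a core vector of its subgame has total at most $|S|/2$. So $H$ is bipartite, and by König's theorem $v(S)$ is the maximum size of a stable set in $H[S]$.

Give the arcs $(s,p)$ and $(p',t)$ to the players as before. Add arcs with zero vectors $(p,p')$ for the edges of $H$, and $(p,t)$ and $(s,p')$ for all players $p$ and $p'$ on the two sides. The vectors $\kappa(X)$ of the closed cuts are exactly the stable sets of $H$, so (2) holds. □

Let $G=(V,E)$ be a bipartite graph without isolated vertices, and let $\delta(p)$ be the set of edges at $p$. Let $B$ be its incidence matrix, with rows indexed by $V$. The *matching game* and the *vertex cover game* of $G$ are the packing and covering games of the transpose of $B$. In the latter, the players are the edges and $v(S)$ is the minimum size of a vertex cover of $(V,S)$.

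We shall also use the matrix
$$A_G=\begin{bmatrix}B&0\\ I&I\end{bmatrix}.$$
It has two columns $e,\bar e$ for each edge $e$, and its rows are the sets $\delta(p)$ and $\{e,\bar e\}$. It arises from $B$ by appending unit rows and then unit columns, so it is totally unimodular.

## 3 Properties of Cuts

A *fractional perfect matching* of $G$ is a vector $x\in\mathbb R_+^E$ with $x(\delta(p))=1$ for all $p\in V$. For sets $X,Y,Z$, let $\mathrm{maj}(X,Y,Z)$ be the set of elements lying in at least two of them.

A *cut model* of $G$ of *order* $\ell$ consists of a map $\kappa:\{0,1\}^\ell\to\mathbb R^E$ and a set $X_u\subseteq[\ell]$ for each perfect matching $u$, with the following properties.

1. Each coordinate of $\kappa$ is a polynomial of degree at most two.
2. For all perfect matchings $u_1,u_2,u_3$, the vector $\kappa(\mathrm{maj}(X_{u_1},X_{u_2},X_{u_3}))$ is a fractional perfect matching supported in $u_1\cup u_2\cup u_3$.

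Taking the three matchings equal shows that $\kappa(X_u)=u$.

**Lemma 2** *Let $G$ be a bipartite graph with a perfect matching, and let $\Gamma$ be its vertex cover game or $Game(A_G,\max)$. Then $G$ has a cut model of order $\mathrm{net}(\Gamma)$.*

**Proof:** Take a smallest network for $\Gamma$. An arc $(p,p')$ leaves $X$ exactly when $X_p(1-X_{p'})=1$, so $\kappa$ has degree at most two. We use its coordinates in $E$. Given three cuts, let $Y_h$ be the set of nodes lying in at least $h$ of them, for $h=1,2,3$. Their majority is $Y_2$.

*Case 1: the vertex cover game.* By (2), every closed cut $X$ satisfies $\kappa(X)(\delta(p))\le1$ for all $p\in V$. For a perfect matching $u$, choose a closed cut $X_u$ attaining $v(u)=|u|$. These inequalities force $\kappa(X_u)=u$.

The sets $Y_h$ formed from $X_{u_1},X_{u_2},X_{u_3}$ are closed cuts. On closed cuts $\kappa$ is linear, because $X_p(1-X_{p'})=X_p-X_{p'}$ for every arc $(p,p')$. Hence
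$$\kappa(Y_1)+\kappa(Y_2)+\kappa(Y_3)=u_1+u_2+u_3 .$$
Each term on the left is nonnegative and has weight at most one on each $\delta(p)$. So each is a fractional perfect matching supported in $u_1\cup u_2\cup u_3$.

*Case 2: the packing game.* By (1), every cut $X$ satisfies $\kappa(X)(\delta(p))\ge1$ and $\kappa(X)(\{e,\bar e\})\ge1$. For a perfect matching $u$, let $S_u=E\cup\{\bar e:e\in u\}$. The rows $\{e,\bar e\}$ with $e\in u$ are disjoint, and $u$ meets every row contained in $S_u$. Thus $v(S_u)=|u|$.

Let $X_u$ attain this value in (1), and put $x=\kappa(X_u)$. Then $x_e+x_{\bar e}=1$ for $e\in u$, and $x_e=0$ for $e\in E\setminus u$. The inequalities at the vertices now show that $x$ equals $u$ on $E$.

Suppose that $p$ lies in $n_p$ of three given cuts and $p'$ in $n_{p'}$ of them. An arc $(p,p')$ leaves exactly $\max(0,n_p-n_{p'})$ of the sets $Y_h$, and it leaves at least this many of the given cuts. Therefore, on $E$,
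$$\kappa(Y_1)+\kappa(Y_2)+\kappa(Y_3)\le u_1+u_2+u_3 .$$
Each term on the left is nonnegative and has weight at least one on each $\delta(p)$. The conclusion follows as in Case 1. □

The next lemma is our criterion for a lower bound. For $a\in[q]^3$, let $a^{i,b}$ be obtained from $a$ by replacing its $i$-th coordinate with $b$.

**Lemma 3** *Let $q\ge2$, and let $u(a)$, $a\in[q]^3$, be perfect matchings of $G$. Suppose that there are linear functions $\lambda_{a,i,b}$ on $\mathbb R^E$, for $i\in[3]$ and $b\ne a_i$, such that*

1. *$\lambda_{a,i,b}(u(a))=0$;*
2. *whenever $b_i\ne a_i$ for $i=1,2,3$, every fractional perfect matching $x$ supported in $\bigcup_i u(a^{i,b_i})$ satisfies $\sum_i\lambda_{a,i,b_i}(x)=1$.*

*Then the order $\ell$ of every cut model of $G$ satisfies $3(\ell+1)^2\ge q$.*

**Proof:** Suppose that $3(\ell+1)^2<q$. Write $X(a)=X_{u(a)}$. Let $\xi(a)$ list the values at $X(a)$ of all multilinear monomials of degree at most two, including the constant one. It has at most $(\ell+1)^2$ coordinates.

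A *line* in $[q]^3$ is obtained by fixing two coordinates. Call a point $a$ *exceptional* for a line through it if $\xi(a)$ is not in the span of the vectors of the other points of that line. The exceptional points of one line have linearly independent vectors, so there are at most $(\ell+1)^2$ of them. There are $3q^2$ lines, and hence some point $a$ is exceptional for none of its three lines.

Thus there are real numbers $\mu_i(b)$ with
$$\sum_{b\ne a_i}\mu_i(b)\,\xi(a^{i,b})=\xi(a)\qquad(i=1,2,3).$$
The constant coordinate gives $\sum_b\mu_i(b)=1$.

For fixed $Y$ and $Z$, each coordinate of $\mathrm{maj}(X,Y,Z)$ is either constant or a coordinate of $X$. So $\kappa(\mathrm{maj}(X,Y,Z))$ has degree at most two in $X$, and
$$\sum_b\mu_i(b)\,\kappa(\mathrm{maj}(X(a^{i,b}),Y,Z))=\kappa(\mathrm{maj}(X(a),Y,Z)). \tag{4}$$

Apply condition 2 to
$$x=\kappa(\mathrm{maj}(X(a^{1,b_1}),X(a^{2,b_2}),X(a^{3,b_3}))).$$
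Multiply the resulting equation by $\mu_1(b_1)\mu_2(b_2)\mu_3(b_3)$ and sum over $b_1,b_2,b_3$. The right side sums to one.

In the term containing $\lambda_{a,1,b_1}$, sum over $b_2$ and $b_3$ first. Two applications of (4) turn its argument into
$$\kappa(\mathrm{maj}(X(a^{1,b_1}),X(a),X(a)))=\kappa(X(a))=u(a).$$
This term therefore vanishes by condition 1. The other two terms vanish in the same way, a contradiction. □

## 4 Bipartite Graphs without Small Cut Models

This section proves the following theorem.

**Theorem 1** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a bipartite graph with a perfect matching, at most $n$ edges and maximum degree three, all of whose cut models have order at least $2^{n^{1-\varepsilon}}$.*

The graph will have three layers, each storing a vector of $\mathbb F_2^k$. When the vector in a layer is changed, the two matchings must differ along a route that visits the changed coordinates in increasing order. Such a route can use only parts of the graph where the matchings differ. We first express this restriction as a problem about programs.

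A *program* on $\mathbb F_2^k$ is a finite set of states. Each state $p$ has a linear form $\varphi_p$, called its *carrier*. A state is either *terminal*, or it has a linear form $\psi_p$, called its *test*, and two successors $p^0,p^1$ different from $p$. On input $d$, the program moves from $p$ to $p^{\psi_p(d)}$. The zero test gives an unconditional move. A run is *legal* if it reaches a terminal state and $\varphi_p(d)=1$ for every state $p$ on it.

A *successor program* has distinct states $\alpha_j,\beta_j,\gamma_j$ with carrier $d_j$, for $j\in[k]$, of which $\beta_j$ and $\gamma_j$ are terminal. For every $d$ and every $j\in\mathrm{supp}(d)$, the run from $\alpha_j$ must be legal. It must end in $\beta_{j'}$ if $j'$ is the next element of $\mathrm{supp}(d)$, and in $\gamma_j$ if $j$ is the last.

Let $T(k)$ be the least number of states of a successor program. Testing $d_{j+1},d_{j+2},\dots$ from states with carrier $d_j$ gives $T(k)=O(k^2)$. To do better, different runs must share their states. For this we use linear intersecting codes, studied by Cohen and Lempel [2].

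**Lemma 4** *For every fixed $\varepsilon>0$, $T(k)=O(k^{1+\varepsilon})$.*

**Proof:** Let $b=2^h>12$ be a constant to be chosen below. Let $k\ge b$ and $r=\lceil k/b\rceil$. Pad $d$ with zeros and divide it into blocks $D_1,\dots,D_b\in\mathbb F_2^r$.

There are linear forms $e_1,\dots,e_{6r}$ on $\mathbb F_2^r$, the first $r$ being the coordinates, such that any two nonzero vectors both take the value one on some $e_c$. To see this, choose the last $5r$ forms at random. Each works for a given pair with probability at least $1/4$, and $4^r(3/4)^{5r}<1$.

Call the cell $(i,c)$ *active* if $e_c(D_i)=1$. A block is nonzero exactly when it has an active cell, and then its first active cell has $c\le r$. Any two nonzero blocks have active cells in a common column $c$. The program is *at* cell $(i,c)$ when it is in a state that records this cell and has carrier $e_c(D_i)$.

Substitute the $6r$ forms of block $i$ into a successor program with $T(6r)$ states. The result is a routine that steps legally from an active cell to the next active cell of the block, or reports that there is none. Reversing the order of the forms gives a backward step. Repeated steps need only one copy of the routine, since its exit states can be connected to its entry states.

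For a set $I$ of blocks with $i\notin I$, define $\mathrm{Sweep}(i,I)$ as follows. From an active cell of block $i$, step backward to the first active cell. At the current cell $(i,c)$, test the cells $(i',c)$ for $i'\in I$, and exit at the first active one. If there is none, step forward and repeat. If block $i$ is exhausted, exit at the current cell.

The sweep is legal, and it exits in $I$ exactly when $I$ contains a nonzero block. It uses two step routines and $O(br)$ further states.

Regard the blocks, in order, as the leaves of a complete binary tree of height $h$. Starting from an active cell $(i,c)$ with $c\le r$, the program has three phases.

1. Step forward once. If this reaches a new cell with column at most $r$, stop in the corresponding state $\beta$.
2. Otherwise, consider the ancestors of $i$ at heights $g=0,\dots,h-1$ in turn. If the ancestor is a left child, sweep for the blocks below its right sibling. At the first success, enter phase 3 with this value of $g$. If there is no success, step forward to the last active cell of block $i$, and then backward until the column is at most $r$. This is the initial cell. Stop in its state $\gamma$.
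3. Let $i$ now denote the current block. If $g>0$ and the ancestor of $i$ at height $g-1$ is a right child, sweep for the blocks below its left sibling. If $g>0$, repeat phase 3 with $g-1$ from the cell now occupied. If $g=0$, step backward to the first active cell of the block and stop in its state $\beta$.

Phase 2 examines the later blocks in consecutive intervals, from left to right. Whenever phase 3 is entered, the desired block is therefore the first nonzero block below the ancestor of the current block at height $g$, and each repetition preserves this property. Hence we have a successor program.

A state need only record the phase, the height, the current block and the state of the current routine. Each block needs at most $2h$ sweeps and four other step routines. Consequently
$$T(k)\le(4h+4)\,b\,T(6r)+C_bk,\qquad 6r\le 12k/b<k,$$
where $C_b$ depends only on $b$. Choose $h$ so large that $(4h+4)\,b\,(12/b)^{1+\varepsilon}\le1/2$. The lemma follows by induction on $k$. □

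We next convert a successor program into a system of routes. The method is to walk around a tree of computations, as in the reversible simulation of Lange, McKenzie and Tapp [11]. Computing by following a path that alternates between two matchings is the idea of the garden-hose model [1].

A *track* is an oriented circle labeled with a linear form. A *crossing* pairs two points on different tracks. We use three kinds of *links* between tracks $\rho$ and $\rho'$.

- A *plain link* is one crossing of $\rho$ with $\rho'$.
- A *positive link* with test $\psi$ is a new track labeled $\psi$ that crosses $\rho$ once and $\rho'$ once.
- A *negative link* with test $\psi$ is a plain link followed immediately, on both tracks, by a positive link with test $\psi$.

Fix a successor program with $T(k)$ states. For each state $p$ take a track labeled $\varphi_p$, which we also call $p$. Join each nonterminal $p$ to $p^1$ by a positive link and to $p^0$ by a negative link, both with test $\psi_p$.

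For each $j\in[k]$ take a further track $\tau_j$ labeled $d_j$. On it place, in this order, a plain link to $\beta_j$, a marked point called *station $j$*, and a plain link to $\alpha_j$. Different links occupy disjoint intervals of a track, and their order on the state tracks is arbitrary. Discard tracks without links. There are $O(T(k))$ tracks and crossings.

Given $d$, a track is *active* if its label takes the value one. A *walk* follows active tracks in their orientation. It changes track at every crossing of two active tracks and ignores all other crossings.

**Lemma 5** *If $j<j'$ are consecutive elements of $\mathrm{supp}(d)$, then the walk leaving station $j$ reaches station $j'$ without passing another station.*

**Proof:** Call a link *open* if both its end tracks are active and, in addition, its test has value one for a positive link or zero for a negative link. We claim that a walk entering a link on $\rho$ leaves it on $\rho'$ if the link is open, and on $\rho$ otherwise.

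This is clear for a plain link, and for a positive link whose new track is inactive. If the new track is active, the walk turns onto it. It then leaves for $\rho'$ if $\rho'$ is active, and otherwise goes once around and returns to $\rho$. For a negative link the claim follows by composing the other two cases.

Consider the graph formed by the active state tracks and the open links between them. Direct each link from a state to its successor. Each state has at most one outgoing open link, and a legal run follows open links. Let $K$ be the component containing $\beta_{j'}$. It has at most $|K|-1$ edges, so it is a tree and $\beta_{j'}$ is its only terminal state. It contains $\alpha_j$. It contains no other state $\alpha_{j''}$, because the run from such a state would be legal and would end in a different terminal state.

Thus the only open links leaving $K$ go to $\tau_j$ and $\tau_{j'}$. Add these two tracks to $K$ as leaves. On each track of $K$, the walk arrives by one open link and departs by the next in cyclic order. This is the usual tour around a plane tree, which traverses every edge once in each direction. Starting from the leaf $\tau_j$, it reaches $\tau_{j'}$ before returning to $\tau_j$. It arrives there immediately before station $j'$. □

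We now define a digraph $H$. Take three copies of the track system, called *layers*. Replace a track labeled $\varphi$ by two *rings*, labeled $\varphi$ and $1+\varphi$. Replace each crossing of two tracks by the four crossings between their rings, placing the two that lie on any one ring consecutively. A station is marked on both rings of its track.

Make each ring a directed cycle with one *special arc* for each crossing or station on it. Consecutive special arcs are separated by a *connecting arc*. Then add the following.

- At a crossing with special arcs $(p,r)$ and $(p',r')$, add the *turning arcs* $(p,r')$ and $(p',r)$.
- For each $j$, add one *hub* $h_j$, shared by the three layers. Call the ring of $\tau_j$ labeled $d_j$ its *main ring*. If $(p,r)$ is the station arc of this ring in any layer, add the arcs $(p,h_j)$ and $(h_j,r)$.

Let $y=(y_1,y_2,y_3)\in(\mathbb F_2^k)^3$. A ring in layer $i$ is *on* if its label takes the value one at $y_i$. We select arcs as follows. At a crossing of two rings that are on, select the two turning arcs. If exactly one of the three main rings for $j$ is on, select its two arcs through $h_j$. Select all other arcs of the rings that are on, except the special arcs just bypassed.

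The selected arcs form node-disjoint cycles. They cover exactly the nodes of the rings that are on, together with some hubs.

Let $G_k$ be the bipartite graph with two vertices $p^+,p^-$ and an edge $p^+p^-$ for each node $p$ of $H$, and an edge $p^+r^-$ for each arc $(p,r)$. The selected arcs, together with the edges $p^+p^-$ of the uncovered nodes, form a perfect matching $w(y)$.

For a fractional perfect matching $x$ of $G_k$, let the *load* $f(p)$ be the total weight of the arcs leaving $p$. It is a linear function of $x$. It equals the total weight of the arcs entering $p$, since both are $1-x_{p^+p^-}$.

Let $y_i'\ne y_i$ and $d^i=y_i+y_i'$. A ring in layer $i$ is *rising* if it is off at $y_i$ and on at $y_i'$. A track that is active for $d^i$ has exactly one rising ring, and an inactive track has none. For $j\in\mathrm{supp}(d^i)$, let $\mathrm{in}_i(j)$ and $\mathrm{out}_i(j)$ be the loads at the tail and head of the station arc on the rising ring of $\tau_j$. Let $j_i$ be the first element of $\mathrm{supp}(d^i)$.

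**Lemma 6** *Suppose that some coordinate $j^*$ is zero in all three $y_i$ and one in all three $y_i'$. Let $w_i$ be the matching obtained from $w(y)$ by changing $y_i$ to $y_i'$. Every fractional perfect matching supported in $w_1\cup w_2\cup w_3$ satisfies*
$$\mathrm{in}_1(j_1)+\mathrm{in}_2(j_2)+\mathrm{in}_3(j_3)=1.$$

**Proof:** In layer $i$, the matching $w_i$ uses the vector $y_i'$, and the other two matchings use $y_i$. A node covered by the cycles of all three matchings has load one. The two ends of a connecting arc always have equal loads.

Consider a crossing of a rising ring, with special arc $(p,r)$, and another ring, with special arc $(p',r')$. There are three cases.

*Case 1: the other ring is rising.* None of the matchings uses either special arc. Hence $f(p)=f(r')$.

*Case 2: the other ring is off at $y_i'$.* The two rings are never on together, so no turning arc is used. Hence $f(p)=f(r)$.

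*Case 3: the other ring is on at both $y_i$ and $y_i'$.* Then $f(p')=f(r')=1$. The arcs leaving $\{p,p'\}$ are exactly those entering $\{r,r'\}$, so again $f(p)=f(r)$.

It follows that the load on rising rings is constant along a walk for $d^i$ between stations. By Lemma 5,
$$\mathrm{out}_i(j)=\mathrm{in}_i(j')\quad\text{for consecutive }j<j'\text{ in }\mathrm{supp}(d^i). \tag{5}$$

We next show that, for every $j$,
$$\sum_{i:\,j\in\mathrm{supp}(d^i)}\bigl(\mathrm{out}_i(j)-\mathrm{in}_i(j)\bigr)=0. \tag{6}$$
A layer whose rising ring is not the main ring contributes zero. Let $I$ be the set of layers whose main ring for $j$ is rising.

Suppose first that some main ring for $j$ is on at $y$. For $i\in I$, the main ring in layer $i$ is on only in $w_i$, and there another main ring is on as well. Its hub arcs are unused, so it contributes zero.

Suppose instead that no main ring for $j$ is on at $y$. Then the rings in $I$ use the hub and never their station arcs, and no other ring uses the hub. Hence
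$$\sum_{i\in I}\mathrm{in}_i(j)=f(h_j)=\sum_{i\in I}\mathrm{out}_i(j).$$
This proves (6).

For $j=j^*$ the second alternative holds and all three matchings use the hub. Thus $\sum_i\mathrm{in}_i(j^*)=1$. Summing (6) over $j<j^*$ and using (5) gives $\sum_i\mathrm{in}_i(j^*)=\sum_i\mathrm{in}_i(j_i)$, as required. □

**Proof of Theorem 1:** Let $k$ be large and put $q=\lfloor \exp(k/400)\rfloor$. Choose three independent random maps $g_i:[q]\to\mathbb F_2^k$. Given $a_i\ne b_i$ for $i=1,2,3$, a coordinate is zero in all $g_i(a_i)$ and one in all $g_i(b_i)$ with probability $1/64$. Since $q^6(63/64)^k<1$, we can fix the maps so that such a coordinate always exists.

Put $u(a)=w(g_1(a_1),g_2(a_2),g_3(a_3))$. Let $\lambda_{a,i,b}$ be the linear function $\mathrm{in}_i(j_i)$ determined by $y_i=g_i(a_i)$ and $y_i'=g_i(b)$. Its definition does not involve the changes in the other two layers. It vanishes at $u(a)$, because a rising ring is off there. Lemma 6 supplies the second condition of Lemma 3. Hence every cut model of $G_k$ has order at least $\sqrt{q/3}-1=2^{\Omega(k)}$.

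All vertices of $G_k$ have degree at most three, except the vertices $h_j^\pm$, which have degree four. Replace each of these by a path on three vertices, attaching two of its edges to each end. The new graph is bipartite and has maximum degree three. Every perfect matching of $G_k$ extends to it, and each of its fractional perfect matchings restricts to one of $G_k$. So a cut model of the new graph restricts to a cut model of $G_k$ of the same order.

By Lemma 4, the new graph has at most $Ck^{1+\varepsilon}$ edges, where $C$ depends only on $\varepsilon$. Take $k=\lfloor(n/C)^{1/(1+\varepsilon)}\rfloor$. The theorem follows because $1/(1+\varepsilon)>1-\varepsilon$. □

## 5 Matching and Vertex Cover Games on Bipartite Graphs

We can now answer the question of the introduction. Below, $\varepsilon>0$ is fixed and $n$ is sufficiently large in terms of $\varepsilon$.

**Theorem 2** *There is a bipartite graph with at most $n$ edges and maximum degree three such that*

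1. *its matching game is a maximum flow game on at most $2n+2$ nodes;*
2. *every representation of its vertex cover game as a minimum flow game has at least $2^{n^{1-\varepsilon}}$ nodes.*

**Proof:** Take the graph of Theorem 1. It has at most $2n$ vertices, so Lemma 1 gives the first assertion. Lemma 2 gives the second. □

The direction of the representation matters here. By König's theorem, the cost of a coalition in the vertex cover game equals its matching number, which is the maximum flow in a small network. The cuts of that network give vectors with $x(S)\ge v(S)$. Stable cost sharing requires the opposite inequalities, which are those supplied by (2).

The gap also occurs with the roles of packing and covering exchanged.

**Theorem 3** *There is a totally unimodular $\{0,1\}$-matrix $A$ with at most $3n$ rows, at most $2n$ columns and at most three ones in each row and column, such that*

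1. *$Game(A,\min)$ is a minimum flow game on at most $2n+2$ nodes;*
2. *every representation of $Game(A,\max)$ as a maximum flow game has at least $2^{n^{1-\varepsilon}}$ nodes.*

**Proof:** Let $A=A_G$ for the graph $G$ of Theorem 1. Lemma 2 gives the second assertion.

For the first, direct all edges of $G$ from its first side to its second, and give the arc $e$ to the player $\{e,\bar e\}$. Give the player $\delta(p)$ a new arc $(s,p)$ if $p$ is on the first side, and a new arc $(p,t)$ otherwise. The $s$–$t$ paths correspond to the edges $e$, and the three arcs of such a path belong to the three rows covered by column $e$. The columns $\bar e$ are never needed in a minimum cover. By the integrality of minimum flows, this network represents $Game(A,\min)$. □

Neither lower bound can be raised beyond $2^{O(n)}$, by (3). The number three is also best possible. By Lemma 1, the covering game in Theorem 2 needs a column with three ones, and the packing game in Theorem 3 needs a row with three ones.

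For complete bipartite graphs we obtain nearly matching bounds in terms of the number of vertices.

**Corollary 1** *The vertex cover game $\Gamma$ of $K_{n,n}$ satisfies $2^{n^{1-\varepsilon}}\le\mathrm{net}(\Gamma)\le2^{O(n)}$.*

**Proof:** The graph of Theorem 1 is a subgraph of $K_{n,n}$. Deleting the other players from a network represents the corresponding subgame, which gives the lower bound.

For the upper bound, $v(S)$ is the maximum of $|u\cap S|$ over the perfect matchings $u$ of $K_{n,n}$. Split the first side into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each corresponding split of the second side, put the networks of the two smaller complete bipartite graphs in parallel. Put all these pairs in series. For $n=1$, use one arc belonging to the single edge.

Parallel composition adds minimum flow values and series composition takes their maximum, so the network represents $\Gamma$. Its number of arcs satisfies $F(n)\le2^n(F(\lfloor n/2\rfloor)+F(\lceil n/2\rceil))$. Thus $F(n)=2^{O(n)}$. □

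There is also a purely polyhedral consequence. The *order polytope* of a finite poset is, up to a reflection, the convex hull of its down-sets [14]. The *Birkhoff polytope* is the convex hull of the perfect matchings of $K_{n,n}$.

**Corollary 2** *The least size of a poset whose order polytope maps affinely onto the $n\times n$ Birkhoff polytope lies between $2^{n^{1-\varepsilon}}$ and $2^{O(n)}$.*

**Proof:** Let $\kappa$ be such an affine map. Every perfect matching $u$ of $K_{n,n}$ is a vertex of the image, so it equals $\kappa(X_u)$ for some down-set $X_u$. The sets $Y_1,Y_2,Y_3$ formed from three such down-sets, as in Lemma 2, are again down-sets. Their images are fractional perfect matchings with sum $u_1+u_2+u_3$. This gives a cut model of $K_{n,n}$.

Embed the graph of Theorem 1 in $K_{n,n}$, and extend its perfect matchings by one fixed matching on the remaining vertices. The model restricts to a cut model of this graph, which proves the lower bound.

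For the upper bound, order the inner nodes of the network in Corollary 1 by reachability. The down-sets correspond to the closed cuts, on which $\kappa$ is affine. By induction on the construction, the vectors of these cuts are exactly the perfect matchings. □

## 6 Conclusion

Total unimodularity makes both the packing game and the covering game of a matrix totally balanced. We have shown that the smallest networks expressing this fact can nevertheless have linear size for one game and size $2^{n^{1-o(1)}}$ for the other, and that either game can be the large one.

Several questions remain. Is the correct order for the vertex cover game of $K_{n,n}$ equal to $2^{\Theta(n)}$? A successor program with $O(k)$ states would prove this. The perfect matchings of a plane bipartite graph carry a natural distributive lattice structure [13]. Does the vertex cover game of every planar bipartite graph have a network of polynomial size? Finally, Lemma 3 relies on exact linear dependencies. Can the gap be closed if coalition values need only be represented within a factor close to one?
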